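\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Adim}{\mathrm{Adim}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\med}{\mathrm{med}}
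\newcommand{\AR}{\mathrm{AR}}
\newtcolorbox{keybox}[1]{title=#1,colframe=blue!40!black,colback=blue!2!white,fonttitle=\bfseries}

\title{Scoring or Comparing:\\ The Optimal Sample Complexity of Best-of-N}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-of-N (BoN) trains a verifier that scores one response at a time, and returns the highest scoring of $N$ draws from a base model. We determine what this method can learn from binary rewards, and its optimal worst-case rate. If the reward class has alignment dimension $d$, then $n$ prompts with $N$ labeled draws each give a verifier with selection error $O(\frac dn\log(2+\frac{nN}{d}))$, plus a term proportional to the misspecification. BoN therefore learns every class that any selection rule can learn, including classes whose rewards cannot be estimated. This answers a question of Hanneke, Wang and Xu. We prove a matching lower bound for all real-valued verifiers, on a class where a linear pairwise judge has error at most $d/n$ for every $N$. At coverage $\alpha$, the worst-case number of prompts that BoN needs for risk $\epsilon$ is $\Theta(\frac d\epsilon\log\frac1{\alpha\epsilon})$. As a consequence, BoN can need arbitrarily fewer prompts than any method trained only on perfect demonstrations, even for realizable bit string generation.
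\end{abstract}

\section{INTRODUCTION}

A language model that sometimes solves a task can be improved in two ways. One can train it to produce better responses, or one can train a second model to pick among the responses it already produces. The statistical cost of the first approach is now well understood. This paper settles the cost of the most common form of the second.

\textbf{Supervised Fine Tuning:} In supervised fine-tuning (SFT) the learner sees correct responses and imitates them. \citet{joshi2025} bounded the number of demonstrations needed in terms of the next token class, with a logarithmic dependence on the response length. \citet{hmm2026} and \citet{li2026} removed that dependence. For exact-match rewards the optimal sample complexity of every class is given by its DS dimension \citep{brukhim2022,pabbaraju2026}.

\textbf{Inference Time Compute:} In Best-of-N (BoN) the learner labels responses of a base model, trains a verifier on them, and uses the verifier to rank fresh responses \citep{cobbe2021}. The verifier assigns a number to each response without seeing its competitors. An alternative is to train a judge that reads two responses and says which is better \citep{jiang2023}. A judge is more expressive, since its preferences need not be transitive. It is not obvious that this should matter when the truth is itself a score, namely whether the response is correct.

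\subsection{Main Question and Motivation}

\citet{somerstep2026} compare BoN with SFT on bit string generation. Their verifier is the empirical risk minimizer in a class of binary rewards, trained on one labeled draw per prompt, and their guarantee scales with the VC dimension of that class. They find that SFT has the advantage on realizable tasks. They also ask how BoN behaves when several draws per prompt are labeled.

Their bounds concern one way to train a verifier. To compare the methods themselves, we need to know what the best verifier can do. Estimating the reward is not always the right goal. \citet{hwx2026} show that a correct response can be selected exactly when a quantity they call the alignment dimension is finite, and this can hold when the VC dimension is infinite. Their learner, however, runs a tournament with a pairwise judge. They show that binary-valued verifiers can fail on learnable classes, and leave open whether real-valued verifiers always succeed.

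\begin{keybox}{Primary Question}
Which reward classes can be learned by scoring each response separately and returning the highest scoring one? How many prompts does this take, and how does that compare with learning a judge or learning from demonstrations?
\end{keybox}

\section{PROBLEM SET UP AND RESULTS}

Let $\cX$ be a countable set of prompts and $\cY$ a countable set of responses. In bit string generation, $\cX$ is a set of strings over $\Sigma=\{0,1\}$ and $\cY=\Sigma^T$. A \emph{task} consists of a prompt distribution $P_X$, a base model $\pi_0(y|x)$, and a reward $r_*:\cX\times\cY\to\{0,1\}$. A response with reward $1$ is \emph{correct}. The learner knows a nonempty class $\cR$ of binary rewards, and the task is \emph{realizable} if $r_*\in\cR$. The \emph{risk} of a policy is the probability that it returns an incorrect response. Logarithms are natural unless a base is shown, and $c,C,C_0,C_1$ are positive universal constants.

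\begin{example}\label{ex:rewards}
Let $\cF$ be a class of next token predictors, and let $f^{\AR}(x)\in\Sigma^T$ be the string that $f\in\cF$ generates from $x$. \citet{somerstep2026} study two induced reward classes. The \emph{0-1 reward} accepts only $y=f^{\AR}(x)$. The \emph{end token reward} accepts every $y$ with the same last bit as $f^{\AR}(x)$.
\end{example}

\subsection{Generation-Verification}

A \emph{slate} is a prompt $x\sim P_X$ together with $N\ge2$ independent draws $y_1,\dots,y_N\sim\pi_0(\cdot|x)$. A \emph{BoN learner} works as follows.
\begin{enumerate}
\item It receives $\cD_n$, consisting of $n$ independent slates and the rewards of all their responses.
\item Using $\cD_n$ and its own randomness, it outputs a \emph{verifier} $\hat s:\cX\times\cY\to\R$. Any function is allowed.
\item On a fresh slate, the draw maximizing $\hat s(x,y_j)$ is returned, with ties broken uniformly at random.
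\end{enumerate}
The \emph{selection error} $\cE_N(s)$ is the probability that a fresh slate contains a correct response but the returned response is incorrect. Let $P_0(x)$ be the probability that one draw at $x$ is correct. The task has \emph{coverage} $\alpha$ if $P_0(x)\ge\alpha$ for all $x$. In that case the risk of BoN is
\begin{equation}\label{eq:risk}
\cE_N(s)+\E(1-P_0(x))^N\le \cE_N(s)+(1-\alpha)^N .
\end{equation}

A \emph{judge} instead maps $(x,y,y')$ to one of $y,y'$. It is deployed by comparing each draw in turn with the current winner. Its selection error is defined in the same way.

A \emph{comparison} is a triple $(x,y^+,y^-)$. A reward $r$ \emph{confirms} it if $r(x,y^+)>r(x,y^-)$, and \emph{reverses} it if $r(x,y^+)<r(x,y^-)$. If the two values are equal, $r$ does neither.

\begin{definition}[\citealp{hwx2026}]
Comparisons $e_1,\dots,e_d$ are \emph{shattered} by $\cR$ if, for every $B\subseteq[d]$, some $r\in\cR$ reverses $e_j$ for all $j\in B$ and confirms $e_j$ for all $j\notin B$. Prompts may repeat. The \emph{alignment dimension} $\Adim(\cR)$ is the supremum of the sizes of shattered sets.
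\end{definition}

We always have $\Adim(\cR)\le\mathrm{VC}(\cR)$, and the gap can be infinite. For instance, suppose responses have a known order of quality, and each prompt has its own unknown passing threshold. Rewards on new prompts are then unpredictable, yet the alignment dimension is zero.

\subsection{Supervised Fine Tuning}

For the rewards of Example~\ref{ex:rewards}, an \emph{SFT learner} receives $n$ independent pairs $(x,f_*^{\AR}(x))$ and outputs a policy. We allow any such learner, which includes minimizing the next token loss over $\cF$. As in \citet{somerstep2026}, it does not use the base model.

\subsection{Summary of Findings}

The rate in both of our bounds is
\[
\rho_d(n,N)=\frac dn\log\Big(2+\frac{nN}{d}\Big).
\]

\begin{theorem}[Informal, Realizable setting]
For classes of alignment dimension at most $d$, where $d\ge3$, the optimal worst-case selection error of BoN is $\Theta(\min\{1,\rho_d(n,N)\})$. The upper bound holds for every such class. The lower bound holds on a class where a linear judge has selection error at most $d/(n+1)$ for every $N$.
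\end{theorem}

The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. Corollary~\ref{cor:sample} converts them into a sample complexity, and Corollary~\ref{cor:sft} compares them with SFT.

\begin{theorem}[Informal, Agnostic setting]
If some reward in $\cR$ mislabels a fraction $\kappa$ of the base model's draws, the same learner has selection error $O(N\kappa+\rho_d(n,N))$, without knowing $\kappa$.
\end{theorem}

\begin{keybox}{Answer}
\begin{itemize}
\item BoN learns every reward class that any selection rule learns. Two labeled draws per prompt suffice for this, and one does not.
\item At coverage $\alpha$, BoN needs $\Theta(\frac d\epsilon\log\frac1{\alpha\epsilon})$ prompts in the worst case to reach risk $\epsilon$. On the hard class, a judge avoids the entire logarithm.
\item For realizable tasks with the 0-1 reward, BoN can need arbitrarily fewer prompts than every SFT learner.
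\end{itemize}
\end{keybox}

\subsection{Practical implication of findings}

\begin{itemize}
\item A verifier can select well even when it cannot predict whether a response is correct. What matters is how it orders responses to the same prompt.
\item Pairwise judges can need less data than verifiers even when the true preferences are transitive. The hardest instances we know have incorrect responses that share a prefix with the correct one and slip at many different positions.
\item Realizability is not by itself a reason to prefer SFT to BoN.
\end{itemize}

\subsection{Related Work}

The closest works are \citet{somerstep2026}, whose comparison of BoN with SFT we continue, and \citet{hwx2026}, whose data model and dimension we use. The latter prove that selection is PAC learnable if and only if $\Adim(\cR)<\infty$. A recent preprint extends this characterization to weaker feedback \citep{baselines2026}. \citet{huang2025} analyze BoN given a reward model of known accuracy. \citet{joshi2025demo} and \citet{multi2026} study learning to generate when several responses are correct.

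Comparisons form a partial concept class in the sense of \citet{alon2021}, because a reward may tie the two responses. Uniform convergence fails for such classes, and they are usually learned by one-inclusion predictors \citep{haussler1994} and majority votes. Neither need produce transitive preferences. Reductions from ranking to pairwise classification \citep{cohen1999,ailon2008} restore transitivity, but only after seeing the items to be ranked. A verifier must fix its order before the slate is drawn.

Several ingredients of our proofs have precedents. The upper bound combines leave-one-out analysis with exponential weights over predictors that may abstain \citep{freund1997}. Lemma~\ref{lem:bundles} is a version for partial concepts of the logarithm-of-bag-size bound of \citet{sabato2012}, and is similar in spirit to the combinatorial independence lemmas of \citet{kerr2007}. The lower bound uses the coupon collector argument familiar from proper learning \citep{bousquet2020}, although here the learner may output any function. Our judge is analyzed by the classical leave-one-out bound for maximum margin classifiers \citep{vapnik1974}.

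\section{ANALYSIS OF BoN}

The comparisons of a labeled slate are the triples $(x,y_i,y_j)$ with $y_i$ correct and $y_j$ incorrect. A verifier $s$ \emph{orders} a comparison if $s(x,y^+)>s(x,y^-)$. Let $\err_N(s)$ be the probability that $s$ fails to order some comparison of a fresh slate. Then $\cE_N(s)\le\err_N(s)$. We measure misspecification by
\[
\kappa_N=\inf_{r\in\cR}\err_N(r).
\]
A union bound gives $\kappa_N\le N\kappa$, where $\kappa=\inf_{r\in\cR}\PP(r(x,y)\ne r_*(x,y))$ for a single draw.

\subsection{A verifier for every learnable class}

\begin{theorem}\label{thm:upper}
Let $d\ge1$, $n\ge1$, $N\ge2$ and $\Adim(\cR)\le d$. There is a BoN learner such that, on every task,
\[
\E\,\cE_N(\hat s)\le\E\,\err_N(\hat s)\le C\big(\kappa_N+\rho_d(n,N)\big).
\]
\end{theorem}

Finite alignment dimension is necessary for every selection rule \citep{hwx2026}. With \eqref{eq:risk} and Markov's inequality, Theorem~\ref{thm:upper} therefore answers their question on countable spaces: a learned real-valued score is always enough.

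The verifier is built as follows. Group the training comparisons into bundles. Each pattern of agreement and disagreement with the bundles picks out a set of rewards, and we average that set into one ensemble. We put the ensembles in a random order that favors patterns with few disagreements. Responses are ranked by the first ensemble, its ties are broken by the second, and so on. This ranking is transitive by construction. Rewards that tie a test pair have no effect on that pair, so the analysis only has to count patterns, and Lemma~\ref{lem:bundles} shows that there are few of them.

This gives a constant error probability per bundle. We cannot reduce it by a majority vote, since majorities of rankings can contain cycles. Instead we put about $1/\epsilon$ slates in each bundle. A verifier that usually orders a whole bundle has error $O(\epsilon)$ on one slate.

\subsection{The logarithm is the price of scoring}

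\begin{theorem}\label{thm:lower}
For all integers $d\ge3$ and $n,K\ge1$, there are a finite prompt set $\cX$, a length $T$, and a reward class $\cR$ on $\cX\times\Sigma^T$ with $\Adim(\cR)\le d$ such that the following hold.
\begin{enumerate}
\item \textup{(BoN)} For every $N\ge K+1$ and every BoN learner using $n$ prompts, some realizable task with coverage $1/(K+1)$ has
\[
\E\,\cE_N(\hat s)\ge c\min\{1,\rho_d(n,K)\}.
\]
This holds however many draws are labeled per training prompt.
\item \textup{(Judge)} For every $N\ge2$, every sample size $n'$ and every realizable task, a linear judge with at most $d$ parameters, trained by maximum margin, has expected selection error at most $d/(n'+1)$.
\end{enumerate}
\end{theorem}

Taking $K=N-1$ shows that Theorem~\ref{thm:upper} is tight on realizable tasks, simultaneously in $d$, $n$ and $N$.

In the hard class, a response is a string of $K$ digits drawn from a cycle. An incorrect response copies the correct one up to some position and then advances one digit by one step. Each digit is better than its successor, except at one hidden place on the cycle. A judge can prefer every digit to its successor. A verifier has to break the cycle somewhere, after every prefix, and the only harmless place is the hidden one. Finding that place requires seeing all the others.

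\begin{corollary}\label{cor:sample}
There is a universal $\epsilon_0>0$ with the following property. Let $d\ge3$, $0<\alpha\le1/2$ and $0<\epsilon\le\epsilon_0$. Consider the least number of prompts with which some BoN learner has expected risk at most $\epsilon$ on all realizable tasks with coverage $\alpha$. The learner may choose $N$ and the number of labeled draws per prompt. The maximum of this number over classes with $\Adim(\cR)\le d$ is
\[
\Theta\Big(\frac d\epsilon\log\frac1{\alpha\epsilon}\Big).
\]
\end{corollary}

\subsection{One labeled draw versus two}

For general reward classes, the question of \citet{somerstep2026} about multiple draws has a sharp qualitative answer. The second draw changes which classes can be learned, and further draws do not.

\begin{proposition}\label{prop:draws}
\begin{enumerate}
\item Let $d\ge1$ and $\Adim(\cR)\le d$. With two labeled draws per prompt, some BoN learner has $\E\,\cE_N(\hat s)\le CN^2\rho_d(n,2)$ for every $N$ and every realizable task.
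\item There is a class with $\Adim(\cR)\le1$ such that, for every $n$ and $N\ge2$, every BoN learner that sees one labeled draw per prompt has $\E\,\cE_N(\hat s)\ge1/5$ on some realizable task with coverage $1/2$.
\end{enumerate}
\end{proposition}

\section{COMPARISON WITH SFT}

We now return to Example~\ref{ex:rewards}. The \emph{Natarajan dimension} of $\cF^{\AR}=\{f^{\AR}:f\in\cF\}$ is the largest number of prompts, each with two distinct designated responses, on which $\cF^{\AR}$ realizes every choice between the two.

\begin{corollary}\label{cor:sft}
\begin{enumerate}
\item For the 0-1 reward, the alignment dimension equals the Natarajan dimension of $\cF^{\AR}$. For the end token reward, it equals the VC dimension of the class of last bits of $\cF^{\AR}$.
\item For every $n_0\ge1$ there are $\cX$, $T$ and $\cF$ such that, under the 0-1 reward, every SFT learner with $n_0$ demonstrations has expected risk at least $1/4$ on some realizable task. For the same class and all $n,N$, some BoN learner has $\E\,\cE_N(\hat s)\le C\log(2+nN)/n$ on every realizable task.
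\end{enumerate}
\end{corollary}

If the Natarajan dimension is $d\ge2$, every SFT learner has worst-case risk at least $c\min\{1,d/n\}$ under the 0-1 reward. This is the lower bound of \citet{ehrenfeucht1989}, applied to a shattered set. So for every such class, the optimal selection error of BoN exceeds the optimal risk of SFT by at most a factor $O(\log(2+nN/d))$, whatever $T$ is. In the other direction, part 2 shows that no bound independent of $T$ is possible. With any base model of coverage $1/2$, BoN reaches risk $0.01$ from a constant number of prompts, while SFT can need arbitrarily many.

\section{DISCUSSION AND LIMITATIONS}

Scoring responses one at a time loses nothing in learnability. In the worst case it costs a factor of order $\log(2+nN/d)$ over the rate $d/n$, and no choice of verifier removes this factor. Several questions remain.
\begin{enumerate}
\item Our learner enumerates exponentially many patterns. Can the same rate be reached with few calls to an optimization oracle for $\cR$?
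\item Our bounds match in the worst case over classes, and the hard class depends on $n$ and $K$. Which property of an individual class decides whether it incurs the logarithm?
\item The lower bound concerns scores that are fixed by the training data. It does not cover a score that samples the base model again at the test prompt. How many such reference samples are needed to match a judge?
\item We assume binary rewards. For graded rewards it is natural to ignore small reversals, but these can accumulate around long cycles. Are verifiers still as powerful as judges?
\end{enumerate}

\appendix

\section{PRELIMINARIES}

\subsection{Growth Functions and Pseudo-cubes}

Sauer's lemma states that a family of subsets of $[m]$ with VC dimension at most $v$, where $1\le v\le m$, has at most $(em/v)^v$ members.

A \emph{pseudo-cube} of dimension $D$ is a nonempty finite set $H$ of functions on $[D]$ such that, for every $h\in H$ and $i\in[D]$, some member of $H$ differs from $h$ exactly at $i$.

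\begin{theorem}[\citealp{brukhim2022}]\label{thm:cube}
For every $D\ge1$ there is a pseudo-cube of dimension $D$ with Natarajan dimension $1$.
\end{theorem}

This is used only for Corollary~\ref{cor:sft}.

\subsection{Inequalities}

\begin{lemma}\label{lem:far}
If $\cA,\cA'\subseteq\{0,1\}^v$ are at Hamming distance at least $t$, then $|\cA||\cA'|\le4^ve^{-t^2/v}$.
\end{lemma}
\begin{proof}
Assume both sets are nonempty, and let $\mu$ be the mean distance from a uniform point to $\cA$. McDiarmid's inequality gives $|\cA|\le2^ve^{-2\mu^2/v}$ and $|\cA'|\le2^ve^{-2(t-\mu)_+^2/v}$. Multiply, and use $\mu^2+(t-\mu)_+^2\ge t^2/2$.
\end{proof}

\begin{lemma}\label{lem:val}
Let $S$ be a nonempty finite set of verifiers. Let $\hat s\in S$ minimize the empirical value of $\err_N$ on $t$ independent labeled slates. Then $\E\,\err_N(\hat s)\le2\min_{s\in S}\err_N(s)+2(\log|S|)/t$.
\end{lemma}
\begin{proof}
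Write $\widehat{\err}(s)$ for the empirical value and put $\Delta_s=\err_N(s)/2-\widehat{\err}(s)$. We have $\E e^{t\Delta_s}\le1$, because $1-1/e\ge1/2$. By Jensen's inequality, $\E\max_s\Delta_s\le(\log|S|)/t$. Finally, $\E\,\widehat{\err}(\hat s)\le\min_s\err_N(s)$.
\end{proof}

\section{BoN PROOFS}

\subsection{Upper Bound}

Throughout this subsection, $d\ge1$ is an integer and $\Adim(\cR)\le d$. A \emph{bundle} is a finite set of comparisons. A reward \emph{confirms} a bundle if it confirms all its comparisons, and \emph{contradicts} the bundle if it reverses at least one. These two events are exclusive, and neither need occur.

\begin{lemma}\label{lem:bundles}
Let $\ell\ge1$, and let $E_1,\dots,E_v$ be bundles of size at most $\ell$. Suppose that for every $B\subseteq[v]$, some $r_B\in\cR$ contradicts $E_j$ for $j\in B$ and confirms $E_j$ for $j\notin B$. Then $v\le C_0d\log(2\ell)$.
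\end{lemma}

\begin{proof}
Put $z=12d$. We may assume $v\ge8z$. For each $B$ and each $j\in B$, fix a comparison $e_j(B)\in E_j$ that $r_B$ reverses.

A \emph{certificate} is a set $A\subseteq[v]$ of size $z$, together with a choice of $e_j\in E_j$ for each $j\in A$. There are at most $(ev\ell/z)^z$ certificates. A set $B$ \emph{fits} a certificate if $A\subseteq B$ and $e_j(B)=e_j$ for all $j\in A$. Call $B$ \emph{crowded} for a certificate if it fits, and $|B\cap B'|>v/8$ for every $B'$ that fits.

Fix a certificate, and let $\cA$ be the family of its crowded sets. If $B,B'\in\cA$, then $B$ and $[v]\setminus B'$ differ on all of $B\cap B'$. Applying Lemma~\ref{lem:far} to $\cA$ and the family of complements of its members gives $|\cA|\le2^ve^{-v/128}$. We claim that
\begin{equation}\label{eq:claim}
(ev\ell/z)^z\,e^{-v/128}\ge1/2 .
\end{equation}
With $u=v/z$, this implies $u\le128(2+\log u+\log\ell)$. Hence $u\le C\log(2\ell)$, which proves the lemma.

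Suppose that \eqref{eq:claim} fails. At least half of all subsets of $[v]$ have size at least $v/2$. So one of them, say $B$, is crowded for no certificate. Write $e_j=e_j(B)$ for $j\in B$. For each $A\subseteq B$ of size $z$, the set $B$ fits the certificate $(A,(e_j)_{j\in A})$. There is therefore a set $B_A$ that also fits it and has $|B\cap B_A|\le v/8$. The reward $r_{B_A}$ reverses $e_j$ for $j\in A$ and confirms $e_j$ for $j\in B\setminus B_A$.

Draw $A$ uniformly among the $z$-subsets of $B$. Then draw a uniform $z$-subset $A'$ of $B\setminus A$, one element at a time. Each new element lies in $B_A$ with conditional probability at most
\[
\frac{v/8}{|B|-2z}\le\frac12 .
\]
So $A'\cap B_A=\emptyset$ with probability at least $2^{-z}$. Given $U=A\cup A'$, the set $A$ is a uniform $z$-subset of $U$. Hence there is a set $U$ of size $2z$ with at least
\[
2^{-z}\binom{2z}{z}\ge\frac{2^z}{2z+1}\ge\Big(\frac{4096}{25}\Big)^d
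\]
subsets $A$ for which some reward reverses $e_j$ on $A$ and confirms $e_j$ on $U\setminus A$. This family of subsets has VC dimension at most $\Adim(\cR)\le d$. By Sauer's lemma it has at most $(24e)^d<66^d$ members, a contradiction.
\end{proof}

\paragraph{The basic verifier.}
Let bundles $E_1,\dots,E_{m-1}$ be given. A \emph{pattern} is a vector $\sigma\in\{+,-,?\}^{m-1}$. Let $M_\sigma$ be the set of rewards in $\cR$ that confirm $E_j$ whenever $\sigma_j=+$ and contradict $E_j$ whenever $\sigma_j=-$. The symbol $?$ imposes no condition. If $\sigma$ has $a(\sigma)$ minus signs and $b(\sigma)$ question marks, its weight is
\[
\wt(\sigma)=2^{-a(\sigma)-10b(\sigma)}.
\]

If $M_\sigma$ is empty, put $V_\sigma=0$. Otherwise choose a sequence $r_1,r_2,\dots$ in $M_\sigma$, possibly with repetitions, such that every comparison confirmed by a member of $M_\sigma$ is confirmed by some $r_k$. This is possible because there are countably many comparisons. Put $V_\sigma=\sum_k2^{-k}r_k$. For every comparison $(x,y^+,y^-)$, the following holds.
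\begin{quote}
$(\star)$ If no member of $M_\sigma$ reverses it, then $V_\sigma(x,y^+)\ge V_\sigma(x,y^-)$. If in addition some member confirms it, the inequality is strict.
\end{quote}

Give each pattern an independent exponential clock of rate $\wt(\sigma)$, and list the patterns as $\sigma^1,\sigma^2,\dots$ in the order in which their clocks ring. Write $y'\prec_xy$ if the vector $(V_{\sigma^1}(x,y'),V_{\sigma^2}(x,y'),\dots)$ is lexicographically smaller than the corresponding vector for $y$. Enumerate $\cY$ as $y^{(1)},y^{(2)},\dots$ and define
\[
s(x,y)=\sum_{k:\ y^{(k)}\prec_xy}2^{-k}.
\]
Since $\prec_x$ is transitive and irreflexive, $y'\prec_xy$ implies $s(x,y')<s(x,y)$.

\begin{lemma}\label{lem:basic}
Let $v=\lceil C_0d\log(2\ell)\rceil$ and $m=2^{12}v$. Let $E_1,\dots,E_m$ be i.i.d.\ random bundles of size at most $\ell$ such that
\[
\inf_{r\in\cR}\PP(r\text{ does not confirm }E_1)\le2^{-12}.
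\]
With probability at least $15/16$, the basic verifier built from $E_1,\dots,E_{m-1}$ orders every comparison in $E_m$.
\end{lemma}

\begin{proof}
Fix the $m$ bundles. For $i\in[m]$, consider the verifier built from all bundles except $E_i$. Let $\cP_i^+$ be the set of its patterns $\sigma$ for which some member of $M_\sigma$ confirms $E_i$. Let $\cP_i^-$ be the set for which some member contradicts $E_i$. These sets may overlap.

Suppose that $\cP_i^+$ is nonempty, and that the first pattern of $\cP_i^+\cup\cP_i^-$ to ring is not in $\cP_i^-$. Take any comparison in $E_i$. By $(\star)$, all earlier patterns weakly favor its $y^+$, and this pattern strictly favors it. So the verifier orders all of $E_i$. Over the clocks, the probability of failure is therefore at most
\[
p_i=\min\{1,\wt(\cP_i^-)/\wt(\cP_i^+)\},
\]
where the weight of a set is the sum of its weights, and $p_i=1$ if $\cP_i^+$ is empty.

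Now consider patterns $\tau\in\{+,-,?\}^m$ on all $m$ bundles, and call $\tau$ \emph{feasible} if $M_\tau\neq\emptyset$. Let $Z$ be the total weight of the feasible patterns, and let $q(\tau)=\wt(\tau)/Z$ be the corresponding distribution on them. Its marginals satisfy
\[
q_i^+:=q(\tau_i=+)=\frac{\wt(\cP_i^+)}Z,\qquad q_i^-:=q(\tau_i=-)=\frac{\wt(\cP_i^-)}{2Z}.
\]
If $q_i^+\ge2/3$, then $p_i\le3q_i^-\le3(1-q_i^+)$. Otherwise $p_i\le1\le3(1-q_i^+)$. Summing over $i$ gives
\begin{equation}\label{eq:loo}
\sum_{i=1}^mp_i\le3\,\E_q[a(\tau)+b(\tau)].
\end{equation}

Fix the set $J$ of positions that hold a question mark. By Lemma~\ref{lem:bundles}, the feasible sign vectors on $[m]\setminus J$ have VC dimension at most $v$. By Sauer's lemma there are at most $(em/v)^v\le2^{14v}$ of them. Therefore
\[
\E_q2^{a+b}=\frac1Z\sum_{\tau\text{ feasible}}2^{-9b(\tau)}\le\frac{2^{14v}(1+2^{-9})^m}{Z}.
\]
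Let $k$ be the minimum over $r\in\cR$ of the number of bundles that $r$ does not confirm. Marking those bundles with $?$ and all others with $+$ gives a feasible pattern, so $Z\ge2^{-10k}$. Jensen's inequality now gives
\[
\E_q[a+b]\le14v+\frac m{256}+10k .
\]
Finally, average over the bundles. They are exchangeable, and $\E k\le2^{-12}m$. By \eqref{eq:loo},
\[
\E p_m=\frac1m\E\sum_ip_i\le3\cdot\frac{14+16+10}{4096}<\frac1{16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $n\ge4$, since otherwise the bound is trivial. Put $\epsilon_t=C_1(\kappa_N+\rho_d(t,N))$, where $C_1\ge2^{12}$ is a sufficiently large constant.

\emph{One block of data.} Suppose we have $t$ labeled slates. For $g\in\{1,2,4,\dots\}$, let $m(g)=2^{12}\lceil C_0d\log(2gN^2)\rceil$. Call $g$ \emph{admissible} if $g\,m(g)\le t$. For each admissible $g$, form $m(g)-1$ bundles, each consisting of the comparisons of $g$ separate slates. Each has size at most $gN^2$. Let $s_g$ be the basic verifier built from them. The \emph{candidates} of the block are these verifiers and the constant verifier.

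We claim that, with probability at least $7/8$, some candidate has $\err_N\le2\epsilon_t$. This is trivial if $\epsilon_t>1$. Otherwise take the power of two $g$ with $1/(2\epsilon_t)<g\le1/\epsilon_t$, and write $\Lambda=\log(2+tN/d)$. Then
\[
1\le g\le\frac{t}{C_1d\Lambda}\le\frac td .
\]
It follows that $2gN^2\le2(tN/d)^2$, so $\log(2gN^2)\le3\Lambda$. Thus $g\,m(g)\le t$ when $C_1$ is large enough, and $g$ is admissible.

A reward $r$ fails to confirm a bundle with probability at most $g\,\err_N(r)$, and $g\kappa_N\le2^{-12}$. So Lemma~\ref{lem:basic} applies, and gives
\[
\E\big[1-(1-\err_N(s_g))^g\big]\le1/16 .
\]
The quantity in brackets exceeds $1/2$ whenever $\err_N(s_g)>1/g$. By Markov's inequality, $\err_N(s_g)\le1/g\le2\epsilon_t$ with probability at least $7/8$. This proves the claim.

\emph{The learner.} Let $J=\lfloor\log_2n\rfloor-1$. Take disjoint blocks of $\cD_n$ of sizes $t_j=\lfloor n/2^{j+1}\rfloor$ for $j=1,\dots,J$. Let $S$ be the set of all their candidates, so $|S|\le(1+\log_2n)^2$. At least $n/2$ slates remain. The learner returns the member of $S$ with the least empirical $\err_N$ on them. No step uses the value of $\kappa_N$.

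Since $t_j\ge n/2^{j+2}$, we have $\epsilon_{t_j}\le2^{j+2}\epsilon_n$. Also $1\le2^{J+2}\epsilon_n$, because $\epsilon_n\ge1/n$. The blocks are independent. Considering the first block for which the claim's event occurs, we get
\[
\E\min_{s\in S}\err_N(s)\le\sum_{j=1}^J8^{-(j-1)}2^{j+3}\epsilon_n+8^{-J}2^{J+2}\epsilon_n\le C\epsilon_n .
\]
Lemma~\ref{lem:val} completes the proof, since $\log|S|\le C\log(2+n)\le Cd\log(2+n/d)$.
\end{proof}

\subsection{Lower Bound}

\paragraph{The class.}
Given $d,n,K$, put
\[
d'=\lfloor d/3\rfloor,\qquad\nu=\lceil4n/d'\rceil,\qquad Q=\nu K .
\]
Let $L$ be the least power of two satisfying
\begin{equation}\label{eq:L}
L\ge2+\max\{6K,\ 2Q/\log(2Q)\}.
\end{equation}
Set $T=K\log_2L$, and read a response as a string of $K$ digits in $\Z_L$. In this subsection $y_t$ is the $t$th digit of $y$, and $y_{<t}$ and $y_{\le t}$ are prefixes.

For $w\in\Z_L$, rank the digits from best to worst as $w+1,w+2,\dots,w+L=w$. Extend this lexicographically to a total order $\succ_w$ on responses. Note that a digit $a$ is better than $a+1$ unless $a=w$.

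The prompt set consists of $d'$ groups of $4n$ prompts each. A reward in $\cR$ is specified by a digit $w_i$ for each group $i$ and a threshold response $\theta(x)$ for each prompt $x$. At a prompt $x$ in group $i$, it accepts exactly the responses $y\succeq_{w_i}\theta(x)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}: the dimension and part 2]
Put $u_w=(\cos\frac{2\pi w}L,\sin\frac{2\pi w}L,1)$. For digits $a\ne b$, the set of $w$ under which $a$ is better than $b$ is the cyclic interval $\{b,b+1,\dots,a-1\}$. A line in the plane separates the corresponding points of the circle from the others. So there are vectors $\phi(a,b)=-\phi(b,a)\in\R^3$ such that $\langle u_w,\phi(a,b)\rangle$ is positive when $a$ is better than $b$, and negative otherwise.

For $x$ in group $i$ and $y\ne y'$, let $t$ be the first position where $y$ and $y'$ differ. Define $\Phi(x,y,y')\in(\R^3)^{d'}$ to have $\phi(y_t,y_t')$ in component $i$ and zeros elsewhere. For a reward in $\cR$, the vector $(u_{w_1},\dots,u_{w_{d'}})$ has positive inner product with $\Phi(e)$ whenever the reward confirms $e$. The inner product is negative whenever the reward reverses $e$. Any shattered set of comparisons is thus shattered by homogeneous halfspaces in $\R^{3d'}$. Hence $\Adim(\cR)\le3d'\le d$.

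The judge finds the vector $\hat u$ of least norm with $\langle\hat u,\Phi(e)\rangle\ge1$ for every comparison $e$ of every training slate. This is feasible on a realizable task. It prefers $y$ to $y'\ne y$ when $\langle\hat u,\Phi(x,y,y')\rangle>0$. If a slate contains a correct response and all its comparisons have positive inner product with $\hat u$, then the winner is correct.

Consider the solution for $n'+1$ slates. By the optimality conditions and Carath\'eodory's theorem for cones, it is a nonnegative combination of at most $3d'$ vectors $\Phi(e)$ whose constraints are tight. Assign each of these to one slate containing it. Deleting any other slate preserves the optimality conditions, so the solution is unchanged and handles the deleted slate correctly. By exchangeability, the expected selection error is at most $3d'/(n'+1)$.
\end{proof}

\paragraph{The base models.}
For $y\in\Z_L^K$, a \emph{slip at position $t$} is a uniformly random response with prefix $(y_{<t},y_t+1)$. Let $\pi^y$ be the distribution that returns $y$ with probability $1/(K+1)$, and a slip at position $t$ with probability $1/(K+1)$ for each $t\in[K]$. If $y$ does not contain the digit $w$, then $y\succ_wz$ for every slip $z$.

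The next lemma shows that any one score does badly for all but at most one value of $w$.

\begin{lemma}\label{lem:cycle}
Fix $s:\Z_L^K\to\R$ and $N\ge K+1$. For $w\in\Z_L$, draw $y$ uniformly from $(\Z_L\setminus\{w\})^K$, and then draw $N$ responses from $\pi^y$. Let $\beta_w$ be the probability that $y$ is among them but BoN with score $s$ returns a slip. Then for all $w\ne w'$,
\[
\beta_w+\beta_{w'}\ge\frac{K}{162L}.
\]
\end{lemma}

\begin{proof}
For each prefix $u$, let $\med(u)$ be a median of $s$ on a uniformly random response with that prefix. For each prefix $u$ of length less than $K$, let $a(u)$ be a digit $a$ minimizing $\med(u,a)$. In particular,
\begin{equation}\label{eq:median}
\med(u,a(u)+1)\ge\med(u,a(u)).
\end{equation}
Define
\[
G_t=\{y:y_t=a(y_{<t})\},\qquad F_t=\{y\in G_t:s(y)\le\med(y_{\le t})\},\qquad F=\bigcup_{t=1}^KF_t .
\]
Let $\mu$ be uniform on $\Z_L^K$. Under $\mu$, the events $G_t$ are independent and have probability $1/L$, and $\mu(F_t)\ge1/(2L)$. By inclusion--exclusion,
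\[
\mu(F)\ge\frac K{2L}-\frac{K^2}{2L^2}.
\]
Let $\mu_w$ be uniform on $(\Z_L\setminus\{w\})^K$. It gives each string avoiding $w$ at least as much mass as $\mu$ does. The strings containing both $w$ and $w'$ have $\mu$-mass at most $K^2/L^2$. Since $L\ge6K$,
\begin{equation}\label{eq:F}
\mu_w(F)+\mu_{w'}(F)\ge\mu(F)-\frac{K^2}{L^2}\ge\frac K{4L}.
\end{equation}

It remains to show that the failure event has probability at least $2/81$ for each fixed $y\in F$. Suppose $y\in F_t$, and put $p=1/(K+1)\ge1/N$. By \eqref{eq:median}, a slip $z$ at position $t$ has $s(z)\ge s(y)$ with probability at least $1/2$. Using extra randomness, we can therefore \emph{mark} draws so that each draw is marked independently with probability exactly $p/2$, and every marked draw is a slip with score at least $s(y)$.

Let $n_+$ be the number of draws equal to $y$, let $n_-$ be the number of marked draws, and put $h=n_++n_-$. Two disjoint sets of $\lfloor N/2\rfloor\ge N/3$ draws each contribute to $h$ with probability at least $1-e^{-1/2}>1/3$. So $\PP(h\ge2)\ge1/9$.

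When $n_+\ge1$, BoN returns a slip with probability at least $n_-/h$. Given $h\ge2$, the count $n_-$ is binomial with parameters $h$ and $1/3$, so
\[
\E\big[\mathbf 1\{n_+\ge1\}\,n_-/h\ \big|\ h\big]=\tfrac13-3^{-h}\ge\tfrac29 .
\]
The failure probability is thus at least $2/81$. Combining this with \eqref{eq:F} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}: part 1]
We bound the average error over a random task. Let $P_X$ be uniform. Draw the digits $w_i$ independently and uniformly. For each $x$ in group $i$, independently draw $\theta(x)$ uniformly from $(\Z_L\setminus\{w_i\})^K$, and put $\pi_0(\cdot|x)=\pi^{\theta(x)}$. The task is realizable. The only correct response in the support of $\pi_0(\cdot|x)$ is $\theta(x)$, so the coverage is $1/(K+1)$.

Reveal $\theta(x)$ to the learner at every training prompt. From these strings it can simulate any number of labeled draws, so we may assume that it sees nothing else.

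Let the test prompt $x$ lie in group $i$. It occurs in training with probability at most $1/4$. By Markov's inequality, more than $\nu$ training prompts lie in group $i$ with probability at most $1/4$. Condition on any sequence of training and test prompts for which neither happens. Such sequences have total probability at least $1/2$.

Given $w_i$, the revealed thresholds in group $i$ consist of at most $Q$ independent uniform digits from $\Z_L\setminus\{w_i\}$. Let $U\subseteq\Z_L$ be the set of digits that do not occur among them. It always contains $w_i$. By \eqref{eq:L}, the count $X=|U|-1$ satisfies
\[
\E X\ge(L-1)\Big(1-\frac1{L-1}\Big)^Q\ge(L-1)e^{-Q/(L-2)}\ge\frac{\sqrt{2Q}}{\log(2Q)}\ge1 .
\]
Given $w_i$, the events that two other digits are missing are negatively correlated, so $\mathrm{Var}\,X\le\E X$. The second moment method gives
\[
\PP(|U|\ge2)\ge\frac{(\E X)^2}{\E X+(\E X)^2}\ge\frac12 .
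\]

Now condition also on all revealed thresholds and on the learner's randomness. This fixes $s=\hat s(x,\cdot)$. The posterior of $w_i$ is uniform on $U$. Given $w_i$, the threshold $\theta(x)$ is still uniform on $(\Z_L\setminus\{w_i\})^K$. So the conditional selection error is the average of $\beta_w$ over $w\in U$. When $|U|\ge2$, Lemma~\ref{lem:cycle} shows that this average is at least $K/(324L)$. Altogether, the average selection error is at least
\[
\frac{K}{1296L}\ge c\min\Big\{1,\frac{\log(2Q)}\nu\Big\},
\]
where the inequality uses the minimality of $L$ in \eqref{eq:L}.

Finally, $d/5\le d'\le d/3$ gives $12n/d\le\nu\le1+20n/d$. Hence $2Q\ge\max\{2,24nK/d\}$, and so $\log(2Q)\ge\frac12\log(2+nK/d)$. If $n\ge d$, then $\log(2Q)/\nu\ge\rho_d(n,K)/42$. If $n<d$, then $\nu\le21$, and $\log(2Q)/\nu$ is at least a positive constant. Some task has error at least the average.
\end{proof}

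\subsection{Sample Complexity and the Number of Draws}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Put $\Lambda=\log\frac1{\alpha\epsilon}$. For the upper bound, take $N=\lceil\alpha^{-1}\log(2/\epsilon)\rceil$, so that $(1-\alpha)^N\le\epsilon/2$. For $n=\lceil A\,d\Lambda/\epsilon\rceil$ with $A\ge2$, we have $\rho_d(n,N)\le C\epsilon(\log A)/A$. If $A$ is a large constant, Theorem~\ref{thm:upper} and \eqref{eq:risk} give expected risk at most $\epsilon$.

For the lower bound, let $c$ be the constant in Theorem~\ref{thm:lower}. Take the class from that theorem with
\[
n=\Big\lfloor\frac{c\,d\Lambda}{4\epsilon}\Big\rfloor,\qquad K=\Big\lfloor\frac1\alpha\Big\rfloor-1\ge\frac1{3\alpha}.
\]
If $\epsilon_0$ is small enough, then $n\ge1$ and $nK/d\ge(\alpha\epsilon)^{-1/2}$. It follows that $\rho_d(n,K)\ge d\Lambda/(2n)\ge2\epsilon/c$.

If the learner uses $N\ge K+1$, its expected risk on some task is at least $\min\{c,2\epsilon\}>\epsilon$. That task has coverage $1/(K+1)\ge\alpha$. If instead $N\le K$, take a realizable task whose base model puts mass $\alpha$ on a correct response and the rest on an incorrect one. The risk is then at least $(1-\alpha)^{1/\alpha}\ge1/4>\epsilon$. A learner with fewer than $n$ prompts is a special case of one with $n$.
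\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:draws}]
For part 1, apply Theorem~\ref{thm:upper} to slates of size two. A union bound over pairs of draws gives $\err_N(s)\le\binom N2\err_2(s)$.

For part 2, let $\cX$ and $\cY$ be the positive integers. An \emph{increasing} reward has the form $\mathbf 1\{y\ge\theta(x)\}$, and a \emph{decreasing} reward has the form $\mathbf 1\{y\le\theta(x)\}$, where $\theta$ is arbitrary. Let $\cR$ contain both kinds. If a reward does not tie a comparison, its kind determines whether it confirms or reverses it. So at most two tie-free outcomes occur on any set of comparisons, and $\Adim(\cR)\le1$.

Let $P_X$ be uniform on $8(n+1)^2$ prompts. For each prompt, independently draw $a(x)$ uniformly from $[8n]$, and let $\pi_0(\cdot|x)$ be uniform on $\{a(x),a(x)+1\}$. With equal probability, let $r_*$ be $\mathbf 1\{y\ge a(x)+1\}$ or $\mathbf 1\{y\le a(x)\}$.

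With probability at least $15/16$, the $n$ training prompts and the test prompt are distinct. Condition on such a sequence. The two laws of one labeled draw are at total variation distance $1/(8n)$. So the two joint laws of the training data and the unlabeled test slate are at distance at most $1/8$.

The test slate contains both responses with probability at least $1/2$, independently of the training data and of the kind of $r_*$. In that case, returning the correct response amounts to guessing the kind. Any guess fails with probability at least $\frac12(1-\frac18)=\frac7{16}$. The average selection error is at least $\frac{15}{16}\cdot\frac12\cdot\frac7{16}>\frac15$.
\end{proof}

\section{SFT PROOFS}

\begin{proof}[Proof of Corollary~\ref{cor:sft}]
Under the 0-1 reward, $f$ confirms $(x,y,y')$ with $y\ne y'$ exactly when $f^{\AR}(x)=y$, and reverses it exactly when $f^{\AR}(x)=y'$. Either outcome determines the outcome of every other comparison at $x$. So a shattered set has distinct prompts, and shattering is exactly Natarajan shattering.

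Under the end token reward, a comparison is tied unless its two responses have different last bits. If they do, its outcome is equivalent to the value of the last bit of $f^{\AR}(x)$. Again a shattered set has distinct prompts, and shattering is VC shattering of the last bits. This proves part 1.

For part 2, take a pseudo-cube $H$ of dimension $D=2n_0$ from Theorem~\ref{thm:cube}. Encode its $D$ coordinates as distinct bit strings of equal length, which form $\cX$. Encode its finitely many labels as distinct strings in $\Sigma^T$. For $h\in H$, define a next token predictor $f_h$ as follows. On a prompt $x\in\cX$ followed by $t<T$ further bits, it outputs bit $t+1$ of $h(x)$. On every other string it outputs $0$. Let $\cF=\{f_h:h\in H\}$. Then $f_h^{\AR}=h$ on $\cX$, so the alignment dimension is $1$ by part 1. Theorem~\ref{thm:upper} gives the bound for BoN.

For SFT, let $P_X$ be uniform and draw the target $h$ uniformly from $H$. With probability at least $1/2$, the test prompt is absent from the $n_0$ demonstrations. Even given the values of $h$ at all other prompts, its value at the test prompt is uniform on at least two responses. Any policy then errs with probability at least $1/2$, so the average risk is at least $1/4$.
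\end{proof}

\end{document}
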